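# Kernel estimators of conditional quantiles with functional regressors: Breakdown at almost every curve for all Hilbert-space laws with exponentially small balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $L^1$ kernel estimator of a conditional quantile is recommended for its robustness. Let the regressor take values in a separable Hilbert space, or in $L^q[0,1]$ with $1<q\le2$. Assume only that, at almost every point, its small-ball probability is at most $\exp(-h^{-\kappa})$ for some $\kappa>0$. We construct one law of outliers under which the estimator returns an arbitrary prescribed value infinitely often at almost every curve. This holds for every positive contamination rate, all the usual kernels and all regular bandwidth sequences. In a Hilbert space, if the pointwise and mean small-ball probabilities have the same exact exponential rate, compactly supported kernels fail at all small bandwidths, and a proportion of outliers equal to a power of the small-ball probability suffices. For the Gaussian kernel, the first result becomes false if $\kappa$ is replaced by $1/\log\log(1/h)$.

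**Keywords** Breakdown point · differentiation of measures · functional data · kernel estimate · small-ball probability.

**AMS Subject classification** Primary 62G35; secondary 62G08 · 62R10 · 28A15.

## 1 Introduction

Consider a real response $Y$ and a regressor $X$ with values in a separable semi-normed space $\mathcal F$, with semi-metric $d(x,z)=\|x-z\|$. Write $\mu$ for the law of $X$, $B(x,h)$ for the closed ball, and $\phi_x(h)=\mu(B(x,h))$. For $p\in(0,1)$, the quantity to be estimated is
$$t_p(x)=\inf\{t\in\mathbb R:\ \mathbb P(Y\le t\mid X=x)\ge p\}.$$

Laksaci, Lemdani and Ould-Saïd (2009) estimate $t_p(x)$ by minimizing a kernel-weighted $L^1$ criterion, and prove almost complete convergence and asymptotic normality. Robustness is a main reason they give for preferring this criterion to the double-kernel method of Ferraty *et al.* (2006). The same motive lies behind the functional M-smoothers of Azzedine *et al.* (2008) and Crambes *et al.* (2008). We ask whether such estimators do resist outliers.

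Any local method can be upset at a given $x$ by outliers placed near $x$. The real question is therefore how many curves a single contamination can spoil. In finite dimension, the covering theorem of Besicovitch shows that a proportion $\varepsilon$ of outliers can asymptotically dominate the small balls only around a set of points of probability $O(\varepsilon)$. Du *et al.* (2018) and Zhao and Wan (2023) give rates under contamination in that setting.

In a Hilbert space, covering and density theorems can fail. Preiss (1979, 1981) and Preiss *et al.* (2021) constructed Gaussian counterexamples. Tišer (2003) showed that the Vitali theorem fails for a class of measures containing all infinite-dimensional Gaussian ones. The recent preprint [21] gives a spectral condition on a Gaussian measure whose failure produces sets of arbitrarily small measure and upper density one almost everywhere. For those Gaussian measures, this already implies Theorem 3.1(i) below for the kernels of Laksaci *et al.* Consequences of such failures for nearest neighbours are discussed by Cérou and Guyader (2006) and Györfi *et al.* (2026).

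These results use the special structure of the law. Nonparametric functional statistics describes $\mu$ only through $\phi_x$. It distinguishes fractal-type laws, for which $\phi_x(h)$ behaves like a power of $h$, from exponential-type laws, which include the standard continuous-time processes (Ferraty and Vieu, 2006, Chapter 13). To our knowledge, it was not known whether kernel quantiles can be robust under some law of the second type.

We show that, for Hilbertian semi-metrics, there is no such law. Theorem 3.1 needs only a one-sided, non-uniform exponential bound on $\phi_x$, and gives failure for infinitely many sample sizes at almost every curve. It also shows that the Besicovitch and Vitali theorems fail for every law satisfying that bound. Under an exact exponential rate, which covers the exponential example of Laksaci *et al.*, Theorem 3.2 gives failure of compactly supported kernels at all small bandwidths. Theorem 3.3 shows that, for the Gaussian kernel, the bound in Theorem 3.1 cannot be substantially weakened.

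Section 2 describes the estimator and the contamination. Section 3 states the results and reduces them to lemmas, which are proved in Section 4.

## 2 The estimator under contamination

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. As in Donoho and Huber (1983), we add $m_n\le n$ outliers to the first $n$ pairs. They are $(X_i',y_0)$, $i\le m_n$, where $y_0\in\mathbb R$ is arbitrary and the $X_i'$ are independent with a common law $Q$ on $\mathcal F$. For a kernel $K$ and a bandwidth $h$, put
$$A_n(h)=\sum_{i=1}^nK\big(d(x,X_i)/h\big),\qquad A_n'(h)=\sum_{i=1}^{m_n}K\big(d(x,X_i')/h\big).$$
Suppose that $A_n(h)+A_n'(h)>0$. By equation (4) of Laksaci *et al.* (2009), their estimator computed from the enlarged sample is
$$\hat t_p(x)=\inf\Big\{t:\ \frac{\sum_{i\le n}K(d(x,X_i)/h)\mathbb 1_{\{Y_i\le t\}}+A_n'(h)\mathbb 1_{\{y_0\le t\}}}{A_n(h)+A_n'(h)}\ge p\Big\}.$$
If the clean observations have total weight below $\min(p,1-p)$, this distribution function crosses the level $p$ at $y_0$. Hence
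$$A_n(h)<p(1-p)A_n'(h)\quad\Longrightarrow\quad\hat t_p(x)=y_0.\tag{1}$$
No assumption on the law of $Y$ given $X$ will be needed.

We use the following Chernoff bounds. If $V$ is a sum of independent variables with values in $[0,1]$, then $\mathbb Ee^{V}\le e^{2\mathbb EV}$ and $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$. Therefore
$$\mathbb P(V>2\mathbb EV+3\log n)\le n^{-3},\qquad \mathbb P\big(V<\tfrac12\mathbb EV-3\log n\big)\le n^{-3}.\tag{2}$$

## 3 Main results

We only consider points $x$ with $\phi_x(h)>0$ for all $h>0$. By separability, they have full measure. The restriction of $\mu$ to a Borel set $F$ is denoted by $\mu_F$. For a finite measure $\nu$ and $\theta>0$, let
$$G_\theta\nu(x)=\int e^{-\theta d^2(x,z)}\nu(dz),\qquad \|G_\theta\nu\|_\infty=\sup_{y\in\mathcal F}G_\theta\nu(y).$$
The supremum is over the whole space, and not only over the support of $\mu$. The letters $c,C$ denote positive constants that may change from line to line.

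### 3.1 Breakdown at almost every curve

We work under the following hypotheses.

(H1) There is $\eta\in(0,1/2]$ such that $\|u+v\|^2+\|u-v\|^2\ge2\|u\|^2+4\eta\|v\|^2$ for all $u,v\in\mathcal F$.

(H2) For $\mu$-almost every $x$ there are $\kappa(x)>0$ and $h(x)>0$ such that $\phi_x(h)\le\exp(-h^{-\kappa(x)})$ for $0<h\le h(x)$.

(H3) $K$ is measurable and $C_1K_0\le K\le C_2K_0$ with $C_1,C_2>0$. Here either $K_0(u)=(1-u^2)^r\mathbb 1_{[0,1]}(u)$ for some $r\ge0$, or $K_0(u)=e^{-u^2}$.

(H4) With $\Phi_h\nu(x)=\int K_0(d(x,z)/h)\,\nu(dz)$, the deterministic bandwidths satisfy
$$h_n\to0,\qquad \frac{n\,\Phi_{h_n}\mu(x)}{\log n}\to\infty,\qquad \Phi_{h_n}\mu(x)=O\big(\Phi_{h_{n+1}}\mu(x)\big).$$

**Comments on the hypotheses**

Hypothesis (H1) holds for every semi-inner product, and so for the usual semi-metrics based on $L^2$ norms of derivatives or on principal components. It also holds in $L^q$ for $1<q\le2$, with $\eta=(q-1)/2$ (Ball *et al.*, 1994).

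Here is a sufficient condition for (H2) in a Hilbert space. Suppose that, for an orthonormal sequence $(e_k)$ and some $s>0$, each $\langle X,e_k\rangle$ has a conditional density bounded by $Ck^s$ given the preceding coordinates. Then $\phi_x(h)\le2^{-D}$ with $D=\lfloor(4Ch)^{-1/s}\rfloor$. This includes all Gaussian processes whose eigenvalues decrease at most polynomially.

Hypothesis (H3) covers the box, triangular, quadratic, biweight and Gaussian kernels. The case $r=0$ is that of Laksaci *et al.*, and then $\Phi_h\mu(x)=\phi_x(h)$. The last condition in (H4) only forbids abrupt changes of the window between consecutive sample sizes. The bandwidths may depend on $x$.

**Proposition 3.1** *Under (H1) and (H2), there is a probability measure $Q$ on $\mathcal F$ such that*
$$\limsup_{\theta\to\infty}\frac{G_\theta Q(x)}{G_\theta\mu(x)}=\infty\qquad\text{for }\mu\text{-almost every }x.\tag{3}$$
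*The upper limit is a limit at almost every $x$ for which*
$$\lim_{h\to0}\frac{\log\log(1/\phi_x(h))}{\log(1/h)}\quad\text{exists in }(0,\infty].\tag{4}$$

Condition (4) holds, for instance, at almost every Brownian path (Dereich and Lifshits, 2005, Remark 2.2).

**Theorem 3.1** *Assume (H1) and (H2). There are a law $Q$ and a set of full $\mu$-measure, both depending only on $\mu$ and $d$, with the following property. Let $x$ belong to this set, let (H3) and (H4) hold, and let $m_n=\lceil\varepsilon n\rceil$ with $\varepsilon\in(0,1]$. Then, for any $p$ and $y_0$:*

*(i) almost surely, $\hat t_p(x)=y_0$ for infinitely many $n$;*

*(ii) if $K_0$ is Gaussian and (4) holds, then almost surely $\hat t_p(x)=y_0$ for all large $n$.*

**Proof of Theorem 3.1.** Take $Q$ and $x$ as in Proposition 3.1, and put $R(h)=\Phi_hQ(x)/\Phi_h\mu(x)$. For the Gaussian kernel, $\Phi_h=G_{1/h^2}$. For the other kernels,
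$$e^{-\theta u^2}=\frac{\theta^{r+1}}{\Gamma(r+1)}\int_0^\infty K_0(u/\sqrt s)\,s^re^{-\theta s}\,ds,$$
so $G_\theta$ is a positive mixture of the $\Phi_h$. In both cases (3) shows that $R$ is unbounded. It is bounded on $[\delta,\infty)$ for every $\delta>0$, so $\limsup_{h\to0}R(h)=\infty$.

Given a small $h$, let $n$ be the last index with $h_n\ge h$. Since $\Phi_h$ increases with $h$,
$$\Phi_{h_n}Q(x)\ge R(h)\,\Phi_{h_{n+1}}\mu(x).$$
By (H4), $\limsup_nR(h_n)=\infty$. In case (ii), Proposition 3.1 gives $R(h_n)\to\infty$.

By (2), (H4) and the Borel–Cantelli lemma, almost surely for all large $n$,
$$A_n(h_n)\le3C_2\,n\Phi_{h_n}\mu(x),\qquad A_n'(h_n)\ge C_1\big(\tfrac12\varepsilon R(h_n)-1\big)\,n\Phi_{h_n}\mu(x).$$
Both assertions now follow from (1). ■

**Proof of Proposition 3.1.** We use two lemmas. The first limits how widely the near-maxima of $G_\theta\sigma$ can be spread.

**LEMMA 3.1** *Under (H1), for finite nonzero measures $\sigma,\nu$, any $\theta>0$ and any integer $\ell\ge1$,*
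$$\int(G_\theta\sigma)^\ell\,d\nu\ \le\ \|G_{\eta\ell\theta}\nu\|_\infty\ \|G_\theta\sigma\|_\infty^{\ell-s_\ell}\ \sigma(\mathcal F)^{s_\ell},\qquad s_\ell=\sum_{i=0}^{\ell-1}\frac1{1+\eta i}\le\frac{1+\log\ell}{\eta}.$$

A law satisfying (H2) is spread more widely than this allows. Some points of $\mathcal F$ therefore have much more influence on the estimator than typical observations do. The second lemma places the outliers at such points.

**LEMMA 3.2** *Assume (H1). Let $0<a<b<a+a^2$ and $\theta_0\ge1$, and put*
$$S=\{x:\ G_\theta\mu(x)\le e^{-\theta^a}\text{ for all }\theta\ge\theta_0\},$$
$$T_\theta=\big\{x:\ G_\theta\mu(x)\ge e^{-\theta^b}\text{ and }G_\theta\mu_S(x)\ge\tfrac12G_\theta\mu(x)\big\}.$$
*For every large $\theta$ there is a finitely supported measure $\nu_\theta$, of mass at most $2\theta^{-3}$, such that*
$$\mu\{x\in T_\theta:\ G_\theta\nu_\theta(x)<G_\theta\mu(x)\}<\theta^{-2}.$$

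Fix $(a,b,\theta_0)$ with $S$ nonempty. The set $S$ is closed, so we can choose $\delta_j>0$ such that $U_j=\{z:0<d(z,S)<\delta_j\}$ has measure at most $4^{-j}$. Define the finite measure
$$Q_{a,b,\theta_0}=\sum_{j\ge1}2^j\mu_{U_j}+\sum_\theta\theta\,\nu_\theta,$$
where the second sum runs over all large integers.

We claim that, for almost every $x\in S$,
$$\frac{G_\theta Q_{a,b,\theta_0}(x)}{G_\theta\mu(x)}\to\infty\quad\text{along the integers }\theta\text{ with }G_\theta\mu(x)\ge e^{-\theta^b}.\tag{5}$$
By the Borel–Cantelli lemma, for almost every $x$ the ratio is at least $\theta$ whenever $\theta$ is large and $x\in T_\theta$. For the other integers in (5), $G_\theta\mu_{S^c}(x)>\frac12G_\theta\mu(x)$. Fix $j$. The points of $S^c\setminus U_j$ contribute at most $e^{-\theta\delta_j^2}$, which is negligible because $G_\theta\mu(x)\ge\phi_x(\delta_j/2)e^{-\theta\delta_j^2/4}$. The ratio is thus eventually at least $2^{j-2}$ along these integers. Since $j$ is arbitrary, (5) follows.

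Let $Q$ be a probability measure that dominates a positive multiple of each $Q_{a,b,\theta_0}$ with rational parameters. For all $h>0$,
$$e^{-\theta h^2}\phi_x(h)\le G_\theta\mu(x)\le\phi_x(h)+e^{-\theta h^2}.\tag{6}$$
Take $h=\theta^{-1/(\kappa(x)+2)}$ on the right and $h=1$ on the left. Under (H2), this gives
$$\alpha(x):=\liminf_{\theta\to\infty}\frac{\log\log(1/G_\theta\mu(x))}{\log\theta}\in\Big[\frac{\kappa(x)}{\kappa(x)+2},\,1\Big].$$
By monotonicity, the lower limit is the same along the integers. Choose rationals with $a<\alpha(x)<b<a+a^2$. Then $x\in S$ for a large $\theta_0$, and infinitely many integers occur in (5). This proves (3).

Suppose now that the limit (4) exists, and call it $\kappa$. Applying (6) with $h=\theta^{-1/(\kappa'+2)}$, for $\kappa'$ approaching $\kappa$, shows that $\alpha(x)$ is a true limit. It equals $\kappa/(\kappa+2)$, or $1$ if $\kappa=\infty$. All large integers then occur in (5).

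Finally, let $j-1\le\theta\le j$ with $j$ an integer. Then $G_\theta Q\ge G_jQ$, and Jensen's inequality gives
$$G_\theta\mu\le(G_j\mu)^{1-1/j}\le G_j\mu/G_1\mu.$$
So the ratio tends to infinity along the reals as well. ■

**Remark 3.1**

- The proof with $r=0$ shows that $\limsup_{h\to0}Q(B(x,h))/\phi_x(h)=\infty$ almost everywhere. For any $\lambda>0$, almost every point is thus the centre of arbitrarily small balls with $Q(B)\ge\lambda\mu(B)$. A disjoint family of such balls has $\mu$-mass at most $1/\lambda$. So the differentiation theorem of Besicovitch and the Vitali theorem fail for every law satisfying (H1) and (H2).

- For $r=0$, assertion (i) also holds at almost every $x$ for the $k_n$-nearest-neighbour bandwidth of the enlarged sample, provided that $k_n$ is nondecreasing, $k_n/n\to0$ and $k_n/\log n\to\infty$. Indeed, take shrinking balls $B$ centred at $x$ with $Q(B)/\mu(B)\to\infty$. For almost every $x$ we have $Q(B)\to0$, since by (H2) every ball of radius zero is $\mu$-null. Let $n$ be the first integer with $\varepsilon nQ(B)\ge4k_n$, so that $nQ(B)=O(k_n)$. By (2), along a subsequence, $B$ contains at least $k_n$ outliers and $o(k_n)$ clean observations. Then (1) applies.

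- The proof shows that the total weight of the clean data tends to zero along a subsequence. Replacing the quantile score by another bounded monotone score therefore does not help.

### 3.2 Breakdown at all small bandwidths

For compactly supported kernels, Theorem 3.1 leaves open the possibility of selecting good bandwidths from the data. We exclude it under the following stronger hypotheses.

(H1') The semi-norm comes from a semi-inner product.

(H2') There are $C_3,\kappa>0$ such that, with $L(h)=C_3h^{-\kappa}$ and as $h\to0$,
$$\log\mathbb E[\phi_X(h)]\sim-L(h),\qquad\text{and}\qquad\log\phi_x(h)\sim-L(h)\ \text{ for }\mu\text{-almost every }x.$$

**Remark 3.2** Hypothesis (H2') holds when $\phi_x(h)=C_xh^s\exp(-C_3h^{-\kappa})$ on a common interval $(0,h_*]$, because $C_x$ is then bounded. This is case ii) of Remark 3.1 in Laksaci *et al.* (2009).

It also holds for $X=\sum_kk^{-s}\xi_ke_k$, with independent uniform signs $\xi_k$ and $s>1/2$. Here $\phi_x$ is the same at all points of the support, and $-\log G_\theta\mu(x)\sim C\theta^{1/(2s)}$. De Bruijn's Tauberian theorem (Bingham *et al.*, 1987, Theorem 4.12.9) gives (H2') with $\kappa=2/(2s-1)$. In this example $\int Q(B(x,h))/\phi_x(h)\,\mu(dx)=1$ for every $Q$ carried by the support of $\mu$. The mechanism below is therefore different from a failure of the density theorem.

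**Proposition 3.2** *Under (H1') and (H2'), there are $\gamma\in(0,1/4)$, depending only on $\kappa$, and a probability measure $Q$ such that, for $\mu$-almost every $x$ and all small $h$,*
$$Q(B(x,h))\ge\phi_x(h)^{1-2\gamma}.$$

**Theorem 3.2** *Assume (H1'), (H2') and (H3) with a compactly supported kernel. Take $Q$ and $\gamma$ from Proposition 3.2. For $\mu$-almost every $x$ there is $h_0=h_0(x,K,p)>0$ with the following property. For any deterministic $m_n\le n$, almost surely for all large $n$, we have $\hat t_p(x)=y_0$ simultaneously for all bandwidths such that*
$$h\le h_0,\qquad \phi_x(h)^\gamma\le m_n/n,\qquad A_n(h)+A_n'(h)>0.$$

With a fixed proportion of outliers, this covers every data-driven bandwidth that tends to zero and for which the estimator is defined. If $\phi_x(h_n)\le n^{-s}$ with $s\in(0,1]$, then $\lceil n^{1-s\gamma}\rceil$ outliers are enough.

**Proof of Theorem 3.2.** Let $\mathcal N_n(\rho)$ and $\mathcal N_n'(\rho)$ count the clean observations and the outliers in $B(x,\rho)$. After quantile transformations, these are counts of independent uniform variables below $\phi_x(\rho)$ and $Q(B(x,\rho))$ respectively. Apply (2) at the levels $j/n$, $j\le n$, and use monotonicity. Almost surely, for all large $n$ and all $\rho$,
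$$\mathcal N_n(\rho)\le2n\phi_x(\rho)+4\log n,\qquad \mathcal N_n'(\rho)\ge\tfrac12m_nQ(B(x,\rho))-4\log n.$$
Moreover $\mathbb P\{\phi_x(d(x,X_i))\le u\}\le u$. Take $u=i^{-1-\gamma}$ and apply the Borel–Cantelli lemma. Almost surely for large $n$, $\mathcal N_n(\rho)>0$ implies $\phi_x(\rho)\ge n^{-1-\gamma}$.

Let $h$ be as in the statement, with $h_0$ small enough for Proposition 3.2 to apply. If $\rho\le h$ and $\mathcal N_n(\rho)>0$, then
$$m_nQ(B(x,\rho))\ge n\phi_x(\rho)^{1-\gamma}\ge n^{\gamma^2}.$$
For large $n$ it follows that
$$\mathcal N_n(\rho)\le\big\{8\phi_x(h_0)^\gamma+16n^{-\gamma^2}\log n\big\}\,\mathcal N_n'(\rho).$$
This also holds trivially when $\mathcal N_n(\rho)=0$. For small $h_0$ and large $n$, the factor in braces is at most $C_1p(1-p)/(2C_2)$.

The function $K_0(\cdot/h)$ is a mixture of indicators of intervals $[0,\rho]$ with $\rho\le h$. Hence $A_n(h)\le\frac12p(1-p)A_n'(h)$, and (1) concludes the proof. ■

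**Proof of Proposition 3.2.** By Egorov's theorem, almost all of $\mathcal F$ is covered by countably many Borel sets $S$ of positive measure on which $\log\phi_x(h)/L(h)\to-1$ uniformly. Fix one of them. We need two further lemmas.

**LEMMA 3.3** *Under (H1') and (H2'), as $h\to0$ and uniformly over Borel sets $F\subset S$ with $\mu(F)\ge h/2$,*
$$\int_F\mu_F(B(x,h))\,\mu(dx)\ge\exp\{-(1+o(1))L(h)\}.$$

**LEMMA 3.4** *Assume (H1'). Let $M>2$ and $\lambda=(1-\frac1{4M})^{1/2}$. For every Borel set $F$ and every $h>0$,*
$$\int_F\mu_F(B(x,h))\,\phi_x(h\sqrt{M-2})\,\mu(dx)\ \le\ 3\,\mathbb E\big[\phi_X(h\sqrt M)\big]\,\sup_{y\in\mathcal F}\mu_F(B(y,\lambda h)).$$

Put $\rho=\lambda h$. The two lemmas give, uniformly over $F\subset S$ with $\mu(F)\ge\rho$,
$$\sup_y\mu_F(B(y,\rho))\ge\exp\{-(\beta+o(1))L(\rho)\},\qquad \beta=\lambda^\kappa\big\{1+(M-2)^{-\kappa/2}-M^{-\kappa/2}\big\}.$$
As $M\to\infty$, $\beta=1-\kappa/(8M)+o(1/M)$. Fix $M=M(\kappa)$ with $\beta<1$, and put $\gamma=(1-\beta)/4$.

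For small $\rho$, remove from $S$ successive balls of radius $\rho$, each carrying at least $\exp\{-(1-3\gamma)L(\rho)\}$ of the remaining mass. This can be continued until the remainder has measure below $\rho$. At most $\exp\{(1-3\gamma)L(\rho)\}$ balls are used.

Let $Q_j$ be uniform on the centres obtained for $\rho_j=j^{-2}$, and put $Q_S=\sum_jj^{-2}Q_j$, the sum being over large $j$. By the Borel–Cantelli lemma, almost every $x\in S$ is covered at every large stage $j$. For $\rho_j\le h<\rho_{j-1}$, this gives
$$Q_S(B(x,h))\ge j^{-2}\exp\{-(1-3\gamma)L(\rho_j)\}=\exp\{-(1-3\gamma+o(1))L(h)\}.$$
Any probability measure $Q$ that dominates a positive multiple of each $Q_S$ has the required property. ■

### 3.3 Sharpness

The exponent in (H2) may be arbitrarily small. For the Gaussian kernel it cannot be allowed to tend to zero, even at the slow rate below.

**Theorem 3.3** *There are a law $\mu$ on $\ell^2$ and a constant $C$ such that*
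$$\phi_x(h)\le\exp\big(-h^{-1/\log\log(1/h)}\big)$$
*for $\mu$-almost every $x$ and all small $h$, while every probability measure $Q$ satisfies*
$$\int\limsup_{\theta\to\infty}\frac{G_\theta Q(x)}{G_\theta\mu(x)}\,\mu(dx)\le C.$$

For this law, take a Gaussian kernel, bandwidths satisfying (H4), and $m_n=\lceil\varepsilon n\rceil$. By (2), the limiting weight of the outliers is at most $\varepsilon$ times a function of $x$ whose integral is bounded uniformly in $Q$. They can thus dominate only on a set of curves of probability $O(\varepsilon)$.

**Proof of Theorem 3.3.** Put
$$u_j=\exp(j^{2/3}),\qquad\rho_j=e^{-u_j},\qquad D_j=\rho_j/\rho_{j+1},\qquad N_j=\lceil e^{D_j}\rceil.$$
Write $\ell^2=\bigoplus_j\mathbb R^{N_j}$ and $x=(x_j)_{j\ge1}$. Under $\mu$, let the blocks be independent. Block $j$ equals $0$ with probability $1/2$. Otherwise it equals $\rho_j$ times a uniformly chosen coordinate vector. Let $\pi_j(x)=\mu\{z:z_i=x_i\text{ for }i\le j\}$.

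If $\rho_{j+1}\le h<\rho_j$, then $\phi_x(h)\le\pi_j(x)$. By the Borel–Cantelli lemma, for almost every $x$ and all large $j$, some $i\in[j-j^{1/4},j]$ has $x_i\ne0$. Then $\pi_j(x)\le e^{-D_i}$. We have
$$\log D_i\sim\tfrac23j^{-1/3}u_j,\qquad\text{whereas}\qquad\frac{\log(1/h)}{\log\log(1/h)}\sim j^{-2/3}u_j.$$
This proves the first assertion.

For the second, put
$$V_j(x)=\{y:\ \|y_i-x_i\|<\rho_i/2\text{ for }i\le j\},\qquad Z_j(x)=Q(V_j(x))/\pi_j(x).$$
The sets $V_j(x)$ decrease with $j$, and they are disjoint for distinct values of $(x_1,\dots,x_j)$. So $(Z_j)$ is a nonnegative supermartingale under $\mu$. It converges almost everywhere to a limit with integral at most $1$. The next lemma completes the proof. ■

**LEMMA 3.5** *For this law there is a constant $C$, independent of $Q$, such that for almost every $x$, as $j\to\infty$,*
$$\sup_{\rho_j^{-2}\le\theta\le\rho_{j+1}^{-2}}\frac{G_\theta Q(x)}{G_\theta\mu(x)}\le C\{Z_{j-1}(x)+Z_j(x)\}+o(1).$$

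**Remark 3.3**

- Suppose that $\liminf_{h\to0}\phi_x(h/2)/\phi_x(h)>0$ almost everywhere. The Vitali theorem then holds (Federer, 1969, 2.8.17), and it gives
$$\mu\Big\{x:\ \limsup_{h\to0}\frac{Q(B(x,h))}{\phi_x(h)}>\lambda\Big\}\le\frac1\lambda.\tag{7}$$
This covers cases i) and iii) of Remark 3.1 in Laksaci *et al.* (2009). Their estimator resists outliers in those two cases. Under (H1), it does not in their case ii).

- Some geometric hypothesis is needed. Give $\{0,1\}^{\mathbb N}$ the uniform law and the distance $1/\min\{j:x_j\ne z_j\}$. Then (H2) holds, but the balls form nested partitions, and Doob's inequality gives (7). For the same reason, (7) holds in any space when balls are replaced by the cells of nested partitions. See Györfi and Weiss (2021) for partition estimators in metric spaces.

- We do not treat the uniform norm. Nor do we know how far (H2) can be weakened for compactly supported kernels.

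## 4 Auxiliary results and proofs

**Proof of Lemma 3.1**

The recursion below is the one behind the logarithmic regret of the follow-the-leader rule (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

We may pass to the completion of the quotient of $\mathcal F$ by $\{u:\|u\|=0\}$. By continuity, this does not change the suprema. For $x_1,\dots,x_\ell$, put $f_i(y)=\sum_{k\le i}\|x_k-y\|^2$. By (H1),
$$f_i(y)+f_i(y')-2f_i\Big(\frac{y+y'}2\Big)\ge\eta i\,\|y-y'\|^2.$$
Minimizing sequences are therefore Cauchy. So $f_i$ has a unique minimizer $y_i$, and
$$f_i(y)\ge f_i(y_i)+\eta i\,\|y-y_i\|^2.\tag{8}$$
This inequality also shows that $y_i$ depends continuously on $(x_1,\dots,x_i)$.

For real $s,t$ and $w>0$ we have $ws^2+t^2\ge\frac w{1+w}(s+t)^2$. Together with (8) and the triangle inequality, this gives
$$f_{i+1}(y_{i+1})\ge f_i(y_i)+\eta i\|y_{i+1}-y_i\|^2+\|x_{i+1}-y_{i+1}\|^2\ge f_i(y_i)+\frac{\eta i}{1+\eta i}\|x_{i+1}-y_i\|^2.$$
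Summing over $i$ and using (8) once more, we obtain
$$f_\ell(y)\ge\eta\ell\,\|y-y_\ell\|^2+\sum_{i=1}^{\ell-1}\frac{\eta i}{1+\eta i}\|x_{i+1}-y_i\|^2.\tag{9}$$

Now
$$\int(G_\theta\sigma)^\ell d\nu=\int\!\!\int e^{-\theta f_\ell(y)}\,\nu(dy)\,\sigma(dx_1)\cdots\sigma(dx_\ell).$$
Insert (9). Integration in $y$ gives a factor at most $\|G_{\eta\ell\theta}\nu\|_\infty$. Then integrate in $x_\ell,x_{\ell-1},\dots,x_2$, in this order. Since $y_i$ depends only on $x_1,\dots,x_i$, Hölder's inequality bounds the integral in $x_{i+1}$ by
$$\|G_\theta\sigma\|_\infty^{\eta i/(1+\eta i)}\,\sigma(\mathcal F)^{1/(1+\eta i)}.$$
The last integration, in $x_1$, gives $\sigma(\mathcal F)$. The product of these factors is the stated bound. ■

**Proof of Lemma 3.2**

Since $d^2(z,z')\le2d^2(y,z)+2d^2(y,z')$, we have, for every $y\in\mathcal F$ and $t\ge\theta_0$,
$$\{G_{2t}\mu_S(y)\}^2\le\int_SG_t\mu\,d\mu\le e^{-t^a}.\tag{10}$$

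Let $F\subset T_\theta$ with $\mu(F)\ge\theta^{-2}$, and put $\sigma(dx)=\mu_F(dx)/G_\theta\mu(x)$. We first show that, for all $\theta$ above a threshold that does not depend on $F$,
$$\|G_\theta\sigma\|_\infty>\theta^3.\tag{11}$$
The definition of $T_\theta$ and Fubini's theorem give
$$\sigma(\mathcal F)\le e^{\theta^b},\qquad\int G_\theta\sigma\,d\mu_S=\int_F\frac{G_\theta\mu_S}{G_\theta\mu}\,d\mu\ge\frac1{2\theta^2}.$$
Suppose that (11) fails. Since $\mu(S)\le1$, Jensen's inequality, Lemma 3.1 and (10) yield, whenever $\eta\ell\theta/2\ge\theta_0$,
$$(2\theta^2)^{-\ell}\le\int(G_\theta\sigma)^\ell d\mu_S\le\exp\big\{-\tfrac12(\eta\ell\theta/2)^a\big\}\ \theta^{3\ell}\ \exp(\theta^bs_\ell).$$
Take $\ell=\lceil\theta^a\rceil$. Then
$$\tfrac12(\eta/2)^a\,\theta^{a+a^2}\le\ell\log(2\theta^5)+\eta^{-1}\theta^b(1+\log\ell)=O(\theta^b\log\theta).$$
This is impossible for large $\theta$, because $b<a+a^2$. So (11) holds.

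We now build $\nu_\theta$, starting from $\nu=0$. At each step put
$$w=G_\theta\nu/G_\theta\mu,\qquad F=\{x\in T_\theta:\ w(x)<1\}.$$
Stop if $\mu(F)<\theta^{-2}$. Otherwise choose $y$ with $G_\theta\sigma(y)>\theta^3$, using (11), and add $e^{-\theta^b}\delta_y$ to $\nu$.

This increases $w$ by at most $1$ on $T_\theta$, so the new $w$ is below $2$ on $F$. Hence $\int_{T_\theta}\min(w,2)\,d\mu$ increases by at least $e^{-\theta^b}G_\theta\sigma(y)$, which exceeds $\theta^3$ times the added mass. The integral cannot exceed $2$. The procedure therefore stops after finitely many steps, with total mass at most $2\theta^{-3}$. ■

**Proof of Lemma 3.3**

Fix $\delta\in(0,1/2)$ and put
$$h_1=(1-\delta)h,\qquad h_2=(1-2\delta)h,\qquad\theta=\frac{\kappa L(h_1)}{2h_1^2},\qquad\psi(u)=L(u)+\theta u^2.$$
The function $s\mapsto\psi(sh)/L(h)$ does not depend on $h$. It is strictly decreasing up to $s=1-\delta$ and strictly increasing afterwards.

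Let $D=d(X_1,X_2)$, so that $\mathbb P(D\le u)=\mathbb E[\phi_X(u)]$. For $J$ equal to $[0,h_2]$, $(h,\infty)$ or $[0,\infty)$, we have
$$\mathbb E\big[e^{-\theta D^2}\mathbb 1_{\{D\in J\}}\big]\le\exp\big\{-\inf_J\psi+o(L(h))\big\}.\tag{12}$$
To see this, note that the range $D>s_0h$ contributes at most $e^{-\theta s_0^2h^2}$, which is negligible for a large fixed $s_0$. Cut the rest of $J$ into a fixed number of short intervals with endpoints $sh<s'h$. By (H2'), each contributes at most $\exp\{-\theta s^2h^2-(1+o(1))L(s'h)\}$. Letting $h$ and then the mesh tend to zero gives (12).

Under (H1'), the kernel $e^{-\theta d^2}$ is positive semi-definite. So $I(\nu,\nu')=\int G_\theta\nu\,d\nu'$ satisfies the Cauchy–Schwarz inequality. By (6) and the uniformity on $S$,
$$I(\mu,\mu_F)\ge\mu(F)\exp\{-\psi(h_1)-o(L(h))\}.$$
Combining this with (12) and $\mu(F)\ge h/2$, we get
$$I(\mu_F,\mu_F)\ge\frac{I(\mu,\mu_F)^2}{I(\mu,\mu)}\ge\exp\{-\psi(h_1)-o(L(h))\}.$$
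By (12), pairs at a distance outside $(h_2,h]$ contribute a negligible part of this quantity. Hence
$$\mu_F\otimes\mu_F\{(x,z):d(x,z)\le h\}\ge\exp\{\theta h_2^2-\psi(h_1)-o(L(h))\}.$$
Finally, $\psi(h_1)-\theta h_2^2=(1+O(\delta))L(h)$, and $\delta$ is arbitrary. ■

**Proof of Lemma 3.4**

We move the centre of a ball slightly along the direction of a third, more distant point. A related recentring is used in data-dependent hashing (Andoni *et al.*, 2014).

The left-hand side is the $\mu^{\otimes3}$-measure of the triples $(x,z,w)\in F\times F\times\mathcal F$ such that
$$\rho:=\|z-x\|\le h,\qquad\|w-x\|^2\le(M-2)h^2.$$
Put $s=\langle z-x,w-x\rangle$ and $t=1/(2M)$. We split the triples into three classes.

The first two classes are $s\ge\rho^2/2$ and $-s\ge\rho^2/2$. With the corresponding sign,
$$\|z-x\mp t(w-x)\|^2\le(1-t)\rho^2+t^2Mh^2\le\lambda^2h^2.$$
So $z$ lies in a ball of radius $\lambda h$ determined by $(x,w)$.

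In the third class, $|s|<\rho^2/2$. Then
$$\|w-z\|^2=\|w-x\|^2-2s+\rho^2\le Mh^2,\qquad\langle x-z,w-z\rangle=\rho^2-s>\rho^2/2.$$
The same computation shows that $x\in B(z+t(w-z),\lambda h)$.

In each class, two of the points are within $h\sqrt M$ of each other. The remaining point belongs to $F$ and to a ball of radius $\lambda h$ determined by the other two. By Fubini's theorem, each class has measure at most $\mathbb E[\phi_X(h\sqrt M)]\sup_y\mu_F(B(y,\lambda h))$. ■

**Proof of Lemma 3.5**

Let $\rho_j^{-2}\le\theta\le\rho_{j+1}^{-2}$. We omit the argument $x$. Since $D_i\to\infty$, we have $\theta\sum_{i>j}\rho_i^2\le C$.

Consider first the points that agree with $x$ in blocks $1,\dots,j$. Consider next those that agree with $x$ in blocks $1,\dots,j-1$ and vanish in block $j$. They give, respectively,
$$G_\theta\mu\ge c\,\pi_j,\qquad G_\theta\mu\ge c\,\pi_{j-1}e^{-\theta\rho_j^2}.\tag{13}$$
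We split the integral $G_\theta Q$ into three parts and divide each by $G_\theta\mu$.

*Outside $V_{j-1}$.* Here $d(x,y)\ge\rho_{j-1}/2$. By the second bound in (13), this part is at most
$$C\exp\{-\theta\rho_j^2(D_{j-1}^2/4-1)\}\prod_{i<j}(2N_i).$$
It tends to zero uniformly in $\theta$, because $\theta\rho_j^2\ge1$ and $\sum_{i<j}\log(2N_i)=O(jD_{j-1})=o(D_{j-1}^2)$.

*On $V_j$.* By the first bound in (13), this part is at most $CZ_j$.

*On $V_{j-1}\setminus V_j$.* If $x_j=0$, then $\pi_j=\pi_{j-1}/2$, and this part is at most $CZ_{j-1}$.

Suppose that $x_j\ne0$, and put $s(y)=\max\{0,1-\|y_j-x_j\|^2/\rho_j^2\}$. On the present set, $s(y)\le3/4$. We have $\pi_j=\pi_{j-1}/(2N_j)$. The geometric mean of the two bounds in (13), with weights $s(y)$ and $1-s(y)$, therefore gives
$$\frac{e^{-\theta d^2(x,y)}}{G_\theta\mu}\le\frac{C\,(2N_j)^{s(y)}}{\pi_{j-1}}.$$
So this part is at most $C(eZ_{j-1}+R_j)$, where
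$$R_j=\mathbb 1_{\{x_j\ne0\}}\,\frac{(2N_j)^{3/4}}{\pi_{j-1}}\;Q\Big\{y\in V_{j-1}:\ s(y)>\frac1{\log(2N_j)}\Big\}.$$

The mean squared distance from any point to $k$ orthonormal vectors is at least $1-1/k$. Hence, for a given $y$, at most $\log(2N_j)$ nonzero values of $x_j$ satisfy $s(y)>1/\log(2N_j)$. Each of them has probability $1/(2N_j)$. The sets $V_{j-1}$ are disjoint for distinct $(x_1,\dots,x_{j-1})$, so
$$\int R_j\,d\mu\le(2N_j)^{-1/4}\log(2N_j).$$
These bounds are summable, and $R_j\to0$ almost everywhere. ■
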